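# The Price of Latent Variables in Incremental Stochastic Majorization-Minimization Algorithms with Applications to Mixture of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm for streaming data must summarize the past in a fixed number of statistics. The online Expectation-Maximization (EM) algorithm does so when latent variables complete the model to an exponential family. The incremental stochastic Majorization-Minimization (MM) algorithm runs the same recursion without latent variables and is regarded as more general. We determine how much more general it is.

For smooth losses, the two frameworks cover the same models, and $d+2$ statistics suffice for online EM in dimension $d$. On compact sets, every smooth nondegenerate incremental MM algorithm is exactly an online EM algorithm. The difference lies in the cost. If the derivatives of orders two to four are bounded by one, every quadratic majorizer of curvature at least $20d$ comes from Gaussian latent variables. This order is optimal. In a well-conditioned model where MM has unit curvature, EM needs curvature of order $d$ or exponentially many statistics, and every Gaussian augmentation has a fraction of missing information $1-O(1/d)$ at some parameter.

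As an application, the incremental MM algorithm of Tran et al. for two softmax-gated Gaussian experts is an online EM algorithm if and only if its ridge constant is positive.

## 1 Introduction

### 1.1 Mixture of experts models

Mixture of experts (MoE) models [12, 13] combine several regression models through weights that depend on the input. With softmax weights, revealing the label of the active expert does not produce finitely many sufficient statistics, because the normalizing constant of the gate remains. Tran et al. [30] therefore regard stochastic EM as unavailable for these models. They replace the log-normalizer by a quadratic bound in the manner of Böhning [2, 3] and run an incremental MM algorithm. They also remark on how difficult it is to prove that a surrogate of a required kind does not exist [30, Section 4.3].

This raises two questions. Which models and which MM algorithms are beyond the reach of online EM? When both methods apply, what does it cost to insist on latent variables?

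### 1.2 Majorization–Minimization algorithms and latent variables

EM [7] is a special case of MM [16]. Meng [20] asked about the converse, and Wu and Lange [32] give several MM algorithms for which a missing-data derivation is unclear. Individual cases have been settled by finding the latent variables, notably for the Bradley–Terry model [5] and for the Jaakkola–Jordan bound [10]. The latter rests on the Pólya–Gamma identity [25], which also gives an online EM algorithm for logistic regression [27].

For symmetric scalar losses, centred Gaussian scale mixtures are characterized by complete monotonicity [1], which is stronger than the concavity needed for a quadratic bound [23]; see also [6, 24]. That comparison leaves open what general location–scale mixtures, or other exponential families, can achieve. In the opposite direction, exponential-family EM is a form of mirror descent [15].

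Meng's question allows arbitrary latent variables. For streaming data, the complete data must have finitely many sufficient statistics, with one parameterization serving every observation [4]. This is the version that we study. The corresponding MM framework was developed in [9, 22, 30], following [18].

### 1.3 Contributions and practical implications

Our main result is that latent variables cost a factor of the order of the dimension in the worst case. Theorem 2 gives the upper bound and Theorem 4 the matching lower bound. The lower bound holds for arbitrary sufficient statistics unless there are exponentially many of them. In a regression model it holds for any finite number of them. To our knowledge, these are the first separations of MM from EM that range over all exponential-family augmentations.

Theorems 1 and 3 show that the frameworks cover the same smooth models and, on compact sets, the same nondegenerate algorithms. Theorem 5 applies these ideas to the algorithms of [30].

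Several ingredients have precedents. Inverting a Laplace-type convolution by a differential operator is standard in deconvolution [29], and corrected mixing densities yield approximate Gaussian mixtures in [14]. Exhausting a positive remainder in stages is Nash's idea [21]; Lê [17] proved a related embedding theorem for statistical manifolds. The differencing of ridge functions follows [8].

**Notation.** We write $[N]=\{1,\dots,N\}$, $|\cdot|$ for the Euclidean norm, $\Delta$ for the Laplacian, and $q(\theta)=|\theta|^2/2$. The norm of $\nabla^k f$ is its norm as a $k$-linear form. The sum of the supremum norms of all $\partial_{j_1}\cdots\partial_{j_k}u$ with $0\le k\le4$ is $|u|_4$, so that $|(1-\Delta)u|\le|u|_4$ and $|(1-\Delta)^2u|\le2|u|_4$. Finally,
$$R_w(\theta,\tau)=w(\theta)-w(\tau)-\langle\nabla w(\tau),\theta-\tau\rangle .$$

**Paper organization.** Section 2 defines the two algorithms and Section 3 compares them. Section 4 treats MoE models and Section 5 concludes. The proofs are in Appendices A and B, and Appendix C states the classical results that they use.

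## 2 The incremental stochastic MM and EM algorithms

### 2.1 Optimization problem and majorizers

The goal is to minimize $\mathbb E_\pi[f(\theta;z)]$ over $\theta\in\mathbb T\subseteq\mathbb R^d$, given independent observations $z_n\in\mathbb Z$ with law $\pi$. The loss $f$ is measurable and is continuous in $\theta$.

A *statistic space* is a finite-dimensional vector space $\mathbb V$ of continuous functions on $\mathbb T$ that contains the constants. It has $\dim\mathbb V-1$ statistics. In the notation of [30], it is the span of $1,\psi,\phi_1,\dots,\phi_D$.

**Definition 1 (Exponential family majorizer).** A *$\mathbb V$-majorizer* is a measurable family $g(\cdot,z;\tau)\in\mathbb V$ whose *gap*
$$\mathcal G_z(\tau,\theta)=g(\theta,z;\tau)-g(\tau,z;\tau)-f(\theta;z)+f(\tau;z)$$
is nonnegative.

Given $G_0\in\mathbb V$ with minimizer $\theta_0$, and steps $\gamma_n\in(0,1)$, the incremental MM algorithm is
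$$G_{n+1}=(1-\gamma_{n+1})G_n+\gamma_{n+1}\,g(\cdot,z_{n+1};\theta_n),\qquad \theta_{n+1}=\arg\min G_{n+1}.\tag{1}$$
Only the coordinates of $G_n$ modulo constants need to be stored.

### 2.2 Online EM algorithm

**Definition 2 (Exponential family augmentation).** A *$\mathbb V$-augmentation* is a measurable family of Borel measures $\nu_z$ on $\mathbb V$ such that
$$e^{-f(\theta;z)}=\int e^{-v(\theta)}\,\nu_z(dv)\qquad\text{for all }\theta,z,$$
and such that $v(\theta)-v(\tau)$ is always integrable under the posterior
$$P_{\tau,z}(dv)=e^{f(\tau;z)-v(\tau)}\nu_z(dv).$$
Its *EM surrogate* is $Q(\theta,z;\tau)=\int\{v(\theta)-v(\tau)\}\,P_{\tau,z}(dv)$. The augmentation is *Gaussian* if $\mathbb V$ consists of polynomials of degree at most two.

If $e^{-f(\theta;\cdot)}$ is a density with respect to $\mu$, then $(z,v)$ has density $e^{-v(\theta)}$ with respect to $\mu(dz)\nu_z(dv)$. This is a curved exponential family whose sufficient statistics are the coordinates of $v$. Conversely, every curved exponential complete-data model with a finite E-step gives an augmentation. Definition 2 is thus the structural assumption of Cappé and Moulines [4]. As in [4], natural parameters need not be interior to their domain.

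The EM surrogate is a $\mathbb V$-majorizer with gap $\mathrm{KL}(P_{\tau,z}\|P_{\theta,z})$, and online EM is recursion (1) with $g=Q$. We call a majorizer $g$ *of EM type in $\mathbb V$* if
$$g(\theta,z;\tau)-g(\tau,z;\tau)=Q(\theta,z;\tau)$$
for some $\mathbb V$-augmentation. Started from the same $G_0$, the two algorithms then produce identical iterates for every data stream and every sequence of steps.

## 3 Comparison of the incremental stochastic MM and EM algorithms

### 3.1 Models to which the algorithms apply

**Assumption 1 (Smooth loss).** $\mathbb T=\mathbb R^d$, and $f(\cdot;z)$ is $C^4$ for every $z$.

**Theorem 1 (Equal scope).** *Under Assumption 1, the following are equivalent.*

*(a) The loss has a majorizer in some statistic space.*

*(b) The loss has an augmentation in some statistic space.*

*(c) There is a continuous $w\ge1$ such that $\sup_\theta f(\theta;z)/w(\theta)<\infty$ for every $z$.*

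*In that case, some augmentation has at most $d+2$ statistics and smooth, strongly convex EM surrogates. Condition (c) holds whenever $f$ is jointly continuous and $\mathbb Z$ is $\sigma$-compact.*

Both definitions are invariant under reparameterization, so the equivalence extends to every open convex $\mathbb T$. The mere existence of an online EM algorithm therefore places almost no restriction on a smooth model. What matters is the quality of its surrogate.

### 3.2 MM algorithms that are EM algorithms

**Assumption 2 (Bounded derivatives).** Assumption 1 holds, and there is $\ell>0$ such that $\|\nabla^k_\theta f\|\le\ell^{k/2}$ for $k=2,3,4$.

The first step is an exact Gaussian representation with controlled precision.

**Proposition 1 (Gaussian representation).** *Under Assumption 2, $e^{-f(\cdot;z)}$ is a mixture of functions $e^{-\Omega|\theta-\mu|^2/2}$ with $\Omega>0$. The posterior mean of $\Omega$ is continuous in $\theta$ and is at most $79d\ell/4$.*

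The second step allows an EM surrogate to be raised by a prescribed amount. Call $\mathbb V$ *tame* if it contains $q$ and the affine functions, and its elements are $C^6$ on $\mathbb R^d$ with bounded derivatives of orders two to six. Write $[v]$ for the class of $v$ modulo affine functions, normed by $\sup\|\nabla^2v\|$. The function $R_v$ depends only on $[v]$.

**Proposition 2 (Prescribed gaps).** *Let $\mathbb V$ be tame. Let $\tau\mapsto r(\tau)$ be a continuous family of classes such that, for some $c>0$,*
$$R_{r(\tau)}(\theta,\tau)\ge c\,q(\theta-\tau)\qquad\text{for all }\theta,\tau.\tag{2}$$
*Then there is a measure $\nu$ on $\mathbb V$ such that, for every $\tau$,*
$$\int e^{-v(\tau)}\nu(dv)=1,\qquad\int[v]\,e^{-v(\tau)}\nu(dv)=r(\tau),$$
*and the second integral converges absolutely.*

**Theorem 2 (Upper bound on the price of latent variables).** *Let Assumption 2 hold. Let $A(\tau;z)\succeq20d\ell\,I$ be symmetric, measurable, and continuous in $\tau$. Then*
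$$g(\theta,z;\tau)=\langle\nabla f(\tau;z),\theta-\tau\rangle+\tfrac12(\theta-\tau)^\top A(\tau;z)(\theta-\tau)\tag{3}$$
*is the EM surrogate of a Gaussian augmentation. If $A$ is always a multiple of $I$, then $d+1$ statistics suffice. In particular, stochastic gradient descent with positive step sizes below $1/(20d\ell)$ is exactly an online EM algorithm.*

For (3) to be a majorizer, $A\succeq\ell I$ is enough. On compact sets, the extra factor can be removed by adding statistics, and this works for non-quadratic majorizers too.

**Assumption 3 (Nondegenerate majorizer).** The set $\mathbb T$ is open and $\mathbb Z$ is a compact metric space. The loss and its $\theta$-derivatives up to order four are jointly continuous. The majorizer $g$ lies in a statistic space of $C^6$ functions and is continuous in $\tau$. For every compact $\mathbb K\subset\mathbb T$, there is $c>0$ such that $\mathcal G_z(\tau,\theta)\ge c\,q(\theta-\tau)$ for all $\tau,\theta\in\mathbb K$ and all $z$.

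**Theorem 3 (Exact equivalence on compact sets).** *Under Assumption 3, the restriction of $g$ to any compact $\mathbb K\subset\mathbb T$ is of EM type in some statistic space on $\mathbb K$. Hence the incremental MM algorithm coincides with an online EM algorithm for as long as its iterates stay in $\mathbb K$.*

### 3.3 Optimality of the dimension factor

In regression models on the whole parameter space, additional statistics cannot help to match a quadratic bound in the linear predictor.

**Proposition 3 (Rigidity of regression augmentations).** *Let $\mathbb V$ be a statistic space on the matrices $W\in\mathbb R^{d\times2}$. For all but at most $\dim\mathbb V$ values of $a\in\mathbb R$, the following holds with $\eta=W(1,a)^\top$.*

*Suppose that a loss $f_0(\eta)=O(1+|\eta|^2)$ has a $\mathbb V$-augmentation $\nu$ with $\mathcal G(W',W)\le C|\eta-\eta'|^2$ for some $C$. Then $\nu$-almost every $v$ is a polynomial of degree at most two in $\eta$.*

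**The model for the lower bound.** Fix $N=2^d$ points $\theta_1,\dots,\theta_N$ in the unit ball at mutual distances at least $1/2$. They exist by comparison of volumes. Let $\beta(\theta)=\beta_0(|\theta|^2)$, where $\beta_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ at zero and to $0$ on $[1/25,\infty)$.

An observation is $z=(x,y,y_0)$. The covariate $x$ is uniform on $\{0,1\}^N$. Given $x$, the responses are independent, with
$$y\sim\mathcal N\big(\theta,\tfrac43I\big),\qquad y_0\sim\mathrm{Bernoulli}\Big(\tfrac12+\varepsilon\sum_{i=1}^Nx_i\,\beta(\theta-\theta_i)\Big).\tag{4}$$
Let $\pi_\theta$ be the law of $z$, and let $f$ be the conditional negative log-likelihood.

The bumps have disjoint supports, and their derivative norms are bounded independently of $d$. We can therefore fix an absolute constant $\varepsilon\in(0,1/4)$ such that Assumption 2 holds with $\ell=1$ and $\frac12I\preceq\nabla^2f\preceq\frac78I$.

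This model is easy for MM. The majorizer (3) with $A=I$ has $d+1$ statistics and gap at most $|\theta-\tau|^2/4$. Each population MM step at least halves the distance to the true parameter.

**Theorem 4 (Lower bound on the price of latent variables).** *There are absolute constants $c>0$ and $d_0$ such that the following statements hold for model (4) when $d\ge d_0$.*

*(a) For every augmentation with $\dim\mathbb V\le2^{d/2}$, there is $\theta^\star$ in the unit ball such that*
$$\mathbb E_{z\sim\pi_{\theta^\star}}\big[\mathcal G_z(\theta^\star,0)\big]\ge cd .$$
*In particular, the majorizer with $A=I$ is of EM type in no such space. It is of EM type in a space of dimension at most $2^{d+2}$.*

*(b) For every Gaussian augmentation, there is $\theta^\star$ in the unit ball with the following property. Let $I_{\rm obs}$ and $I_{\rm com}$ be the expectations under $\pi_{\theta^\star}$ of $\nabla^2f(\theta^\star;z)$ and $\nabla^2Q(\cdot,z;\theta^\star)$. Either $I_{\rm com}$ is not finite, or the fraction of missing information $I-I_{\rm com}^{-1}I_{\rm obs}$ has an eigenvalue at least $1-1/(2cd)$.*

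*(c) Replace $\theta$ in (4) by the linear predictor $\eta=W(1,a)^\top$, where $a\in[0,1]$ is a further covariate. If an augmentation with any finite number of statistics has $\mathcal G_z(W',W)\le\Lambda|\eta-\eta'|^2/2$ throughout, then $\Lambda\ge cd$.*

The matrix in (b) is the one that governs the local linear rate of batch EM [7] and the linearization of online EM [4]. Its counterpart for MM has spectral radius at most $1/2$.

## 4 An application to the softmax-gated MoE models

Let $\hat x$ be the vector of polynomial features of the input $x$. Put $\eta_k=\langle\omega_k,\hat x\rangle$ for $k<K$, $\eta_K=0$, and $S=\sum_{k\le K}e^{\eta_k}$. The model is
$$e^{-f(\theta;x,y)}=\frac1S\sum_{k=1}^Ke^{\eta_k}\,\mathsf e_k(y\mid x).$$
The experts $\mathsf e_k$ are either Gaussian, with polynomial means and diagonal covariances, or multinomial logistic with $M$ classes.

Let $\rho_k$ be the posterior probability of expert $k$ at $\tau$, and let $\omega^\tau$ be the gate parameter of $\tau$. Up to a constant, the majorizer of [30, Proposition 3] is
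$$g=-\sum_k\rho_k(\eta_k+\log\mathsf e_k)+\big\langle\nabla\log S(\omega^\tau),\omega-\omega^\tau\big\rangle+\tfrac12(\omega-\omega^\tau)^\top B(\omega-\omega^\tau),\tag{5}$$
where
$$B=B_K\otimes\hat x\hat x^\top+\varepsilon^*I,\qquad B_K=\tfrac34I_{K-1}-\frac{\mathbf 1\mathbf 1^\top}{2(K-1)} .$$
For logistic experts, each expert's log-normalizer is bounded in the same way using $B_M$ [30, Proposition 4]. The small ridge constant $\varepsilon^*$ serves in [30] to keep eigenvalues away from zero. For two Gaussian experts, it also decides whether latent variables exist.

**Theorem 5 (Latent variables for the MoE algorithms).**

*(a) Let $K=2$, with $M=2$ in the case of logistic experts. For every $\varepsilon^*>0$, the majorizers of [30] are of EM type, with no additional statistics.*

*(b) For all $K$, $M$ and $\varepsilon^*>0$, the same holds when each curvature matrix $B$ is replaced by $8B$.*

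*(c) Let $K=2$ and $\varepsilon^*=0$, with Gaussian experts and polynomial degrees at least one. Suppose that $\mathbb Z$ contains observations with $y_1\ne0$ for infinitely many values of $x_1$. Then (5) is not of EM type in any statistic space. The same is true of the Böhning–Lindsay majorizer for logistic regression with an intercept and a covariate taking infinitely many values.*

The proof also gives an explicit online EM algorithm for every $K$. In (5), replace $B$ by
$$\tfrac12\Big(3+\sum_{k<K}p_k(1-2p_k)\Big)\,I_{K-1}\otimes\hat x\hat x^\top,$$
where $p_k=e^{\eta_k}/S$ is evaluated at $\tau$.

## 5 Conclusion and future investigation

For smooth losses, removing latent variables adds no models. It does permit surrogates that are tighter by a factor of order $d$, and matching them by EM can require exponentially many statistics or be impossible.

Two questions remain open. For non-Gaussian augmentations, Theorem 4 bounds the gap rather than the convergence rate, so it does not exclude a fast EM algorithm whose surrogates are loose at long range. For $K\ge3$ and small $\varepsilon^*$, we do not know whether the factor $8$ in Theorem 5(b) can be reduced to one.

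---

# Supplementary Materials

## A Proofs of main results

We begin with some terminology and two lemmas, which are proved in Appendix B.

A measure $\nu$ on $\mathbb V$ *represents* $u$ if $u(\theta)=\int e^{-v(\theta)}\nu(dv)$ for all $\theta$. Its *moment* is $\int[v]e^{-v(\theta)}\nu(dv)$, required to converge absolutely. Its *mean* is the moment divided by $u$. Moments add when measures are added. If $\nu$ and $\nu'$ represent $u$ and $u'$, their convolution represents $uu'$, and the means add.

A *Gaussian mixture* is a function represented by a measure carried by those $v$ with $[v]=\Omega[q]$ and $\Omega>0$. Its moment is a scalar multiple of $[q]$, and we call that scalar its *precision mass*.

**Lemma 1.** *Let $\mathbb V\subset C^2(\mathbb R^d)$ contain the affine functions. If $f$ is differentiable and $\nu$ represents $e^{-f}$ with mean $k(\tau)$, then $\nu$ is an augmentation and*
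$$Q(\theta;\tau)=\langle\nabla f(\tau),\theta-\tau\rangle+R_{k(\tau)}(\theta,\tau).$$

**Lemma 2.** *Let $H=\lambda+b^2|\theta|^2-\Delta$, with $\lambda>0$ and $b\ge0$. Let $u\in C^4(\mathbb R^d)$ be such that $u$, $Hu$ and $H^2u$ are bounded and $H^2u\ge0$. Then $u$ is a Gaussian mixture with precision mass $bu+Hu/2$.*

Taking $\lambda=1$ and $b=0$ gives the following consequence:
$$\text{if }|e|_4\le\delta/2,\text{ then }\delta-e\text{ is a Gaussian mixture with continuous precision mass at most }\delta.\tag{6}$$
Since $t\log(1/t)\le1/2$, equivalent probability measures also satisfy
$$\mathbb E_P\big|\log(dP/dP')\big|\le\mathrm{KL}(P\|P')+1.\tag{7}$$

We carry out the constructions for fixed $z$. All measures are given by explicit integrals and countable sums. Each choice that depends on $z$ can be made as the least integer satisfying certain inequalities between suprema of continuous functions. These suprema can be taken over countable sets, so the resulting families are measurable in $z$.

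Throughout, $(\chi_i)_{i\ge1}$ is a fixed smooth, locally finite partition of unity on $\mathbb R^d$ with compact supports.

### A.1 Proof of Theorem 1

An EM surrogate is a majorizer, so (b) implies (a). If (a) holds, then
$$f(\theta;z)\le f(0;z)+g(\theta,z;0)-g(0,z;0).$$
This gives (c) with $w=1+\sum_j|v_j|$, where $(v_j)$ is a basis of $\mathbb V$.

Assume (c). After increasing $w$, we may take it smooth and convex. Put $C=\max(0,\sup f/w)$ and $L=e^{Cw-f}\ge1$. We show that $L$ is a Gaussian mixture with finite precision mass.

Let $u_i=\chi_i(L-1)\ge0$. Choose smooth $\beta_i\ge0$ that are positive on $\operatorname{supp}\chi_i$, have compact and locally finite supports, and satisfy $|\beta_i|_4\le2^{-i-1}$.

As $\lambda\to\infty$, the functions $(1-\Delta/\lambda)^2u_i$ converge uniformly to $u_i$, and they vanish outside $\operatorname{supp}\chi_i$. Hence some integer $\lambda_i$ satisfies
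$$(1-\Delta/\lambda_i)^2u_i+\beta_i\ge0 .$$
The operator $(1-\Delta/\lambda_i)^{-1}$ is convolution with a probability law of second moment $2d/\lambda_i$. Thus $e_i=(1-\Delta/\lambda_i)^{-2}\beta_i$ satisfies $|e_i|_4\le2^{-i-1}$. By Lemma 2, $u_i+e_i$ is a Gaussian mixture with precision mass
$$\tfrac12(\lambda_i-\Delta)u_i+\tfrac12\lambda_i(1-\Delta/\lambda_i)^{-1}\beta_i .$$
At distance at least one from $\operatorname{supp}\beta_i$, the first term vanishes, and Chebyshev's inequality bounds the second by $d\,2^{-i-1}$. The precision masses are therefore summable at every point. The remainder
$$L-\sum_i(u_i+e_i)=1-\sum_ie_i$$
is covered by (6). This proves the claim about $L$.

Multiplying by $e^{-Cw}$ and applying Lemma 1 gives an augmentation in the span of $1,\theta_1,\dots,\theta_d,q,w$. Its surrogate is $Cw$ plus a strictly convex quadratic.

Finally, let $f$ be jointly continuous, and let $\mathbb Z$ be the increasing union of compact sets $\mathbb Z_n$. The supremum of $f(\theta;z)$ over $z\in\mathbb Z_n$ and $n\le|\theta|$ is locally bounded above in $\theta$. Any continuous $w\ge1$ that dominates it satisfies (c). ∎

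### A.2 Proof of Proposition 1

By rescaling $\theta$, assume that $\ell=1$. For fixed $\tau$, put
$$F(h)=R_f(\tau+h,\tau)+|h|^2,\qquad u_\tau=e^{-F}.$$
Then $I\preceq\nabla^2F\preceq3I$, $|\nabla F|\le3|h|$, $|\nabla\Delta F|\le d$ and $|\Delta^2F|\le d^2$.

Take $H=19d+18|h|^2-\Delta$. We have $Hu_\tau=U_\tau u_\tau$, where
$$U_\tau=19d+18|h|^2-|\nabla F|^2+\Delta F,\qquad 19d+9|h|^2\le U_\tau\le22d+18|h|^2 .$$
Differentiation gives $|\nabla U_\tau|\le54|h|+d$ and
$$\Delta U_\tau=36d-2\operatorname{tr}\big[(\nabla^2F)^2\big]-2\langle\nabla F,\nabla\Delta F\rangle+\Delta^2F\le36d+6d|h|+d^2 .$$
Consequently,
$$\frac{H^2u_\tau}{u_\tau}=U_\tau^2+2\langle\nabla U_\tau,\nabla F\rangle-\Delta U_\tau\ge U_\tau^2-330|h|^2-43d^2\ge0,$$
because $U_\tau^2\ge361d^2+342|h|^2$. The boundedness conditions of Lemma 2 hold because $u_\tau\le e^{-|h|^2/2}$. Hence $u_\tau$ is a Gaussian mixture with mean precision $\sqrt{18}+U_\tau/2$.

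The definition of $F$ gives
$$e^{-f(\theta)}=\pi^{-d/2}\int e^{-f(\tau)-\langle\nabla f(\tau),\theta-\tau\rangle}\,u_\tau(\theta-\tau)\,d\tau,$$
since the integrand equals $e^{-f(\theta)-|\theta-\tau|^2}$. Multiplying a Gaussian function by the exponential of an affine function preserves its precision. Thus $e^{-f}$ is a Gaussian mixture. With $h\sim\mathcal N(0,I/2)$, its mean precision is
$$\sqrt{18}+\tfrac12\mathbb E\big[U_{\theta-h}(h)\big]\le\sqrt{18}+\tfrac{31}2d\le\tfrac{79}4d .$$
Continuity follows by dominated convergence. ∎

### A.3 Proof of Proposition 2

We use repeatedly that $|R_w(\theta,\tau)|\le\|w\|\,q(\theta-\tau)$ for every class $w$.

**Step 1: Approximation with small total mass.** Let $r$ satisfy (2) and let $0<\delta\le c/2$. We construct a measure representing the constant $\delta$ whose moment $k$ is continuous, and which satisfies, for all $\theta$,
$$\|k(\theta)-r(\theta)\|\le3\delta,\qquad\int\|[v]\|e^{-v(\theta)}\nu(dv)\le\|r(\theta)\|+3\delta .\tag{8}$$

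Fix $i$. Mollify $r$ to obtain a smooth $r_i$ with $\|r_i-r\|\le\delta$ on $\operatorname{supp}\chi_i$. For $\tau$ in this support, the function
$$v_\tau=R_{r_i(\tau)}(\cdot,\tau)\in\mathbb V$$
has class $r_i(\tau)$ and satisfies $v_\tau(\theta)\ge c|\theta-\tau|^2/4$. Put $a(\tau)=\det(\nabla^2v_\tau(\tau)/2\pi)^{1/2}$, which is smooth and positive near the support. For a continuous function $w$, define
$$J_N[w](\theta)=N^{d/2}\int(w\chi_ia)(\tau)\,e^{-Nv_\tau(\theta)}\,d\tau .$$
Substituting $\tau=\theta+h$, with $h=\xi/\sqrt N$, gives
$$J_N[w](\theta)=\int(w\chi_ia)(\theta+h)\,e^{-\xi^\top M(\theta,h)\xi}\,d\xi,$$
where
$$M(\theta,h)=\int_0^1(1-t)\,(\nabla^2v_{\theta+h})(\theta+h-th)\,dt .$$
When $\theta+h\in\operatorname{supp}\chi_i$, we have $\xi^\top M\xi\ge c|\xi|^2/4$. By tameness, the $\theta$-derivatives of $M$ up to order four are bounded there. Two conclusions follow.

- Differentiation under the integral shows that $\sup_N|J_N[1]|_4<\infty$.
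- We have $J_N[w]\to w\chi_i$ uniformly on $\mathbb R^d$. Indeed, dominated convergence applies along every sequence of points that converges or tends to infinity.

Let $\nu_i$ be the image of $N^{d/2-1}\chi_ia\,d\tau$ under $\tau\mapsto Nv_\tau$. It represents $e_i=J_N[1]/N$. Its moment is $J_N[r_i]$, and its absolute moment is $J_N[\|r_i\|]$. Choose $N$ so that $|e_i|_4\le2^{-i-1}\delta$ and these two moments are uniformly within $2^{-i}\delta$ of $\chi_ir_i$ and $\chi_i\|r_i\|$.

Add the measures $\nu_i$ and the measure given by (6) for $\delta-\sum_ie_i$. The sum represents $\delta$. Mollification, the choice of $N$, and (6) each contribute at most $\delta$ to the errors in (8). The moment is continuous by local finiteness and uniform convergence.

**Step 2: Exhaustion.** We may assume that $c\le1$. Put $c_n=2^{-n}c$ and $\delta_n=c_n/12$. Recursively, let $k_n$ be the moment obtained by applying Step 1, with tolerance $\delta_n$, to
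$$r^{(n)}=r-\sum_{j<n}k_j-c_n[q].$$
This is legitimate. The family $r^{(1)}$ satisfies (2) with constant $c_1$. By (8),
$$\big\|r^{(n+1)}-c_{n+1}[q]\big\|=\|r^{(n)}-k_n\|\le c_{n+1}/2 .$$
Hence $r^{(n+1)}$ satisfies (2) with constant $c_{n+1}/2$ and has norm at most $2c_{n+1}$.

It follows that $\sum_nk_n=r$, and the absolute moments are summable by (8). The sum of the measures represents $\sum_n\delta_n=c/12$. Adding an atom of mass $1-c/12$ at $v=0$ completes the proof. ∎

### A.4 Proof of Theorem 2

Let $\Omega(\tau)$ be the mean precision in Proposition 1, and let $r(\tau)$ be the class of
$$\theta\mapsto\tfrac12\theta^\top\big(A(\tau;z)-\Omega(\tau)I\big)\theta .$$
It satisfies (2) with $c=d\ell/4$. Apply Proposition 2 in the space of quadratic polynomials, or in the span of $q$ and the affine functions if $A$ is scalar. The convolution of the two measures represents $e^{-f}$, and Lemma 1 identifies its surrogate as (3).

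With $A=\Lambda I$, $\Lambda=20d\ell$ and $G_0=\Lambda q(\cdot-\theta_0)$, recursion (1) reads
$$\theta_{n+1}=\theta_n-(\gamma_{n+1}/\Lambda)\nabla f(\theta_n;z_{n+1}).\qquad∎$$

### A.5 Proof of Theorem 3

**Extension to $\mathbb R^d$.** Choose smooth cutoffs $\kappa$ and $\zeta$, with values in $[0,1]$ and compact supports in $\mathbb T$, such that $\kappa=1$ on $\mathbb K$ and $\zeta=1$ on $\operatorname{supp}\kappa$. Let $c$ be the constant of Assumption 3 for $\operatorname{supp}\zeta$.

Normalize $g$ so that $g(\tau;\tau)=f(\tau)$. Put $\tilde f=\zeta f$ and $\Lambda=c+\sup_{\theta,z}\|\nabla^2\tilde f\|$, and define
$$\begin{aligned}\tilde g(\theta;\tau)={}&\kappa(\tau)\big[\zeta(\theta)g(\theta;\tau)+(1-\zeta(\theta))\,c\,q(\theta-\tau)\big]\\&+(1-\kappa(\tau))\big[\tilde f(\tau)+\langle\nabla\tilde f(\tau),\theta-\tau\rangle+\Lambda q(\theta-\tau)\big].\end{aligned}$$
These functions lie in a single tame space and agree with $g$ on $\mathbb K\times\mathbb K$. Moreover,
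$$\tilde g(\theta;\tau)-\tilde f(\theta)\ge c\,q(\theta-\tau),$$
with equality at $\theta=\tau$. In particular, $\tilde g(\cdot;\tau)$ is tangent to $\tilde f$ at $\tau$.

**Additional statistics.** Put $\ell=c/(42d)$. The functions $\tilde f(\cdot;z)$ have a common compact support and form a compact set in the $C^4$ norm. Hence there are finitely many smooth, compactly supported functions $v_1,\dots,v_n$ such that, for each $z$, some $\tilde f-v_j$ satisfies Assumption 2 with this $\ell$. Take the first such $j$, and adjoin $v_1,\dots,v_n$ to the tame space.

Proposition 1, applied to $\tilde f-v_j$, gives a representation of $e^{-\tilde f}$ with mean $[v_j]+\Omega(\tau)[q]$, where $\Omega\le20d\ell$. Let
$$r(\tau)=[\tilde g(\cdot;\tau)]-[v_j]-\Omega(\tau)[q].$$
By tangency,
$$R_{r(\tau)}(\theta,\tau)=\tilde g(\theta;\tau)-\tilde f(\theta)+R_{\tilde f-v_j}(\theta,\tau)-\Omega(\tau)q(\theta-\tau)\ge\tfrac c2\,q(\theta-\tau).$$
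Convolve with the measure of Proposition 2, apply Lemma 1, and restrict to $\mathbb K$. ∎

### A.6 Proof of Proposition 3

Call $a$ exceptional if $\mathbb V$ contains a function $h(W(1,a)^\top)$ with $h$ not a polynomial. Suppose that $a_0,\dots,a_n$ are distinct and exceptional, where $n=\dim\mathbb V$. The corresponding functions satisfy a nontrivial linear relation, and we may assume that it involves $h_0$.

For $j\ge1$ and $u_j\in\mathbb R^d$, the matrix $U_j=u_j(-a_j,1)/(a_0-a_j)$ maps $(1,a_j)^\top$ to $0$ and $(1,a_0)^\top$ to $u_j$. Taking differences of the relation along $U_1,\dots,U_n$ eliminates every term but the first. Thus all $n$-fold differences of $h_0$ vanish, which contradicts Lemma 6.

Now let $a$ be non-exceptional. If $W$ and $W'$ give the same $\eta$, the gap between them vanishes. The posteriors are then equal, so $v(W)=v(W')$ almost everywhere. Using a countable dense set of such pairs and continuity, almost every $v$ is a function $h(\eta)$, and is therefore a polynomial. By (7),
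$$\mathbb E_{P_0}|h(\eta)-h(0)|\le|f_0(\eta)-f_0(0)|+C|\eta|^2+1 .$$
Fatou's lemma shows that, almost surely, $\liminf_{t\to\infty}|h(tu)|/t^2<\infty$ for every rational vector $u$. Hence $h$ has degree at most two. ∎

### A.7 Proof of Theorem 4

**Step 1: A bound for fixed responses.** Fix $y$ and $y_0=1$. Consider $\mathbb V$-augmentations of the $2^N$ losses $f(\cdot;x,y,1)$, where $\dim\mathbb V\le2^{d/2}$. We claim that, for large $d$ and uniformly distributed $(x,i)$,
$$\Pr\Big(\mathcal G_{(x,y,1)}(\theta_i,0)\ge\frac{\varepsilon d}{64}-1\Big)\ge\frac\varepsilon8 .\tag{9}$$

Write $e^{-f(\theta_i)}=a_iL_i$, where $L_i=\frac12+\varepsilon x_i\le1$ and the Gaussian factor $a_i$ does not depend on $x$. Let $D_i=dP_{\theta_i}/dP_0$, and put
$$F_i(v)=L_iD_i(v)=a_i^{-1}e^{v(0)-f(0)-v(\theta_i)} .$$
Then $L_i=\mathbb E_{P_0}F_i$. Since $\mathbb V$ contains the constants, every set $\{i:F_i(v)>t\}$ with $t>0$ belongs to
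$$\mathcal A=\big\{\{i\in[N]:v'(\theta_i)>\log a_i\}:v'\in\mathbb V\big\}.$$
This class does not depend on $x$.

Put $T=e^{d/8}$ and $t_i=P_{\theta_i}(D_i>T)$. As $F_i\le D_i$, we have $\mathbb E_{P_0}(F_i-T)_+\le t_i$. Write $\min(F_i,T)=\int_0^T\mathbf 1\{F_i>t\}\,dt$ and $\sigma_i=2x_i-1$. We obtain
$$\sum_i\sigma_iL_i\le T\max_{A\in\mathcal A}\sum_{i\in A}\sigma_i+\sum_it_i .$$
Average over $x$ and divide by $N$. Lemma 5 gives
$$\frac\varepsilon2\le e^{d/8}\,2^{-d/4}\sqrt{2(d+1)}+\mathbb E_{x,i}[t_i].$$
The first term on the right tends to zero. Thus $\mathbb E_{x,i}[t_i]\ge\varepsilon/4$ for large $d$, and so $\Pr(t_i\ge\varepsilon/8)\ge\varepsilon/8$. Markov's inequality and (7) give
$$t_i\le\frac8d\big(\mathcal G_{(x,y,1)}(\theta_i,0)+1\big),$$
which proves (9).

**Step 2: Proof of (a).** The event in (9) has probability at least $\varepsilon/8$ when $y\sim\mathcal N(0,\frac43I)$ is independent of $(x,i)$. Compare this law with the one in which $y\sim\mathcal N(\theta_i,\frac43I)$ given $(x,i)$. Under the latter, the density of the former has second moment at most $e^{3/4}<3$. By the Cauchy–Schwarz inequality, the event has probability at least $\varepsilon^2/192$ under the latter law.

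Gaps are nonnegative, and $y_0=1$ has conditional probability at least $1/2$. Therefore
$$\frac1N\sum_i\mathbb E_{\pi_{\theta_i}}\big[\mathcal G_z(\theta_i,0)\big]\ge\frac{\varepsilon^2}{384}\Big(\frac{\varepsilon d}{64}-1\Big)\ge cd$$
for a small absolute $c$ and all large $d$. Some $\theta_i$ serves as $\theta^\star$. The majorizer with $A=I$ has $\mathcal G_z(\theta^\star,0)\le1/4$, so it is excluded.

For the upper bound, note that every $f(\cdot;z)$ lies in the tame space spanned by $q$, the affine functions, and the $2N$ functions $\log(1\pm2\varepsilon\beta(\cdot-\theta_i))$. This space has dimension at most $2^{d+2}$. The class $r=[q]-[f]$ satisfies (2) with constant $1/8$. Convolve the unit atom at $f$ with the measure of Proposition 2, and apply Lemma 1.

**Step 3: Proof of (b).** The quadratic polynomials have dimension $(d+1)(d+2)/2\le2^{d/2}$ for large $d$. Take $\theta^\star$ from (a). The surrogate is quadratic and tangent to the convex function $f$, so
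$$\mathcal G_z(\theta^\star,0)\le\tfrac12\,\theta^{\star\top}\nabla^2Q(\cdot,z;\theta^\star)\,\theta^\star .$$
Hence $\theta^{\star\top}I_{\rm com}\theta^\star\ge2cd$, whereas $\theta^{\star\top}I_{\rm obs}\theta^\star\le1$. The smallest eigenvalue of $I_{\rm com}^{-1}I_{\rm obs}$ is therefore at most $1/(2cd)$.

**Step 4: Proof of (c).** Choose a non-exceptional $a\in[0,1]$ in Proposition 3, and fix $y=0$ and $y_0=1$. For each $x$, the augmentation is then a Gaussian augmentation in $\eta$. Step 1 gives $\Lambda/2\ge\varepsilon d/64-1$. ∎

### A.8 Proof of Theorem 5

**Lemma 3.** *The function $1/S$ is a Gaussian mixture in $(\eta_1,\dots,\eta_{K-1})$ with mean precision $\frac12\{3+\sum_{k<K}p_k(1-2p_k)\}\le2$.*

**Proof of (a) and (b).** For $K=2$, Lemma 7 represents $1/S$ by exponents that are quadratic in $\omega$. Their mean Hessian is continuous and is at most
$$\tfrac14\hat x\hat x^\top=B-\varepsilon^*I .$$
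For general $K$, we have $B_K\succeq I/4$. Lemma 3 therefore gives a continuous mean Hessian that is at most
$$2I\otimes\hat x\hat x^\top\preceq8B-8\varepsilon^*I .$$
By Proposition 2 and convolution, $1/S$ has a representation $\nu$ whose mean Hessian is identically $B$ in the first case and $8B$ in the second.

Take as latent variables the label $k$ and the quadratic $v$. The complete-data likelihood is $e^{\eta_k}\mathsf e_k\,e^{-v(\omega)}$. For Gaussian experts, its logarithm lies in the statistic space used in [30]. The variables $k$ and $v$ are independent under the posterior, and $k$ has law $(\rho_k)$. By Lemma 1, the EM surrogate is (5), with $B$ or $8B$ respectively.

For logistic experts, represent the reciprocal normalizer of expert $k$ in the same way, conditionally on the label $k$. Its quadratic bound then appears with weight $\rho_k$, as required.

**Proof of (c).** Let
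$$\mathcal B(\eta',\eta)=\tfrac18(\eta-\eta')^2-R_{\log(1+\exp)}(\eta,\eta')$$
be the Böhning–Lindsay gap. It is positive for $\eta\ne\eta'$, and $\mathcal B(0,\eta)=O(\eta^4)$.

We first show that $1/\cosh(\eta/2)$ has no Gaussian augmentation with gap $\mathcal B$. Write the exponents as $v(\eta)=v_0+v_1\eta+v_2\eta^2$, and put
$$X=\log\frac{dP_0}{dP_\eta}=v_1\eta+v_2\eta^2-\log\cosh(\eta/2).$$
Then $\mathcal B(0,\eta)=\mathbb E_{P_0}[e^{-X}-1+X]$, and the integrand is nonnegative. Divide by $\eta^2$ and let $\eta\to0$. Fatou's lemma gives $v_1=0$ almost surely. Hence $P_1=P_{-1}$, which contradicts $\mathcal B(1,-1)>0$. Together with Proposition 3, this proves the assertion about logistic regression.

For the MoE model, suppose that an augmentation exists, and restrict it to the following submodel. The gate is $\eta=\omega_0+\omega_1x_1$. The first output coordinate has expert means $\pm\zeta$, where $\zeta=\upsilon_0+\upsilon_1x_1$. All other coefficients vanish, and all variances equal one.

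The log-odds of the posterior label is $\alpha=\eta+2y_1\zeta$. The likelihood is proportional to
$$e^{-(y_1+\zeta)^2/2}\,\frac{1+e^\alpha}{1+e^\eta}.$$
The gap of (5) is $\mathcal B(\eta',\eta)$ plus the Kullback–Leibler divergence between the two label posteriors, which is at most $(\alpha-\alpha')^2/8$. Proposition 3 therefore applies with predictor $(\eta,\zeta)$. For some observation with $y_1\ne0$, almost all exponents are quadratic in $(\eta,\zeta)$.

On the line $\alpha=0$, the gap equals $\mathcal B$. The likelihood there is $1/\cosh(\eta/2)$ times the exponential of a quadratic in $\eta$. Absorbing this quadratic into the exponents gives the augmentation that was just excluded. ∎

## B Technical proofs

### B.1 Proof of Lemma 1

Write
$$v(\tau+h)-v(\tau)=\langle\nabla v(\tau),h\rangle+R_v(\tau+h,\tau).$$
The last term is $P_\tau$-integrable by hypothesis. The negative part of the left side is integrable because
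$$\mathbb E_{P_\tau}e^{v(\tau)-v(\tau+h)}=e^{f(\tau)-f(\tau+h)}<\infty .$$
Applying this to $h$ and $-h$ shows that $\nabla v(\tau)$ is integrable. Jensen's inequality gives $Q(\theta;\tau)\ge f(\theta)-f(\tau)$, with equality at $\theta=\tau$. Hence $\mathbb E_{P_\tau}\nabla v(\tau)=\nabla f(\tau)$. ∎

### B.2 Proof of Lemma 2

Apply Lemma 4 to $Hu$ and to $u$. The semigroup property and Tonelli's theorem give
$$Hu=\int_0^\infty e^{-tH}H^2u\,dt,\qquad u=\int_0^\infty t\,e^{-tH}H^2u\,dt .$$
Since $H^2u\ge0$, the function $e^{-tH}H^2u$ is a mixture of Gaussian functions of precision $\Omega_t\le b+1/(2t)$. A Gaussian function is a location mixture of Gaussian functions of any larger precision, so we may take the precision to be exactly $b+1/(2t)$. The precision mass of $u$ is then
$$\int_0^\infty\big(bt+\tfrac12\big)e^{-tH}H^2u\,dt=bu+\tfrac12Hu .\qquad∎$$

### B.3 Proof of Lemma 3

Put $u=1/S$ and $s_j=\sum_{k<K}p_k^j$. Direct differentiation gives $\partial_k^2u/u=2p_k^2-p_k$ and
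$$\frac{\partial_k^2\partial_l^2u}{u}=2p_kp_l-6p_kp_l(p_k+p_l)+24p_k^2p_l^2+\mathbf 1\{k=l\}\,(-p_k+12p_k^2-24p_k^3).$$
Summing over $k$ and $l$,
$$\frac{(3-\Delta)^2u}{u}=9+\big(5s_1+2s_1^2-12s_1s_2\big)-24(s_3-s_2^2).$$
Since $s_2\le s_1\le1$, the first bracket is at least $-5$. Also $s_3-s_2^2\le s_2^{3/2}-s_2^2\le27/256$. The whole expression is therefore positive. Lemma 2, with $\lambda=3$ and $b=0$, gives mean precision $(3+s_1-2s_2)/2\le2$. ∎

## C Technical results

**Lemma 4 (Feynman–Kac and Mehler formulas; see [28]).** *Let $H$ be as in Lemma 2. The semigroup $e^{-tH}$ has a positive kernel. As a function of its first argument, this kernel is an isotropic Gaussian function of precision $\Omega_t=b\coth(2bt)$, interpreted as $1/(2t)$ when $b=0$. If $w\in C^2$ and both $w$ and $Hw$ are bounded, then $w=\int_0^\infty e^{-tH}Hw\,dt$ pointwise.*

**Lemma 5 ([19, 26, 31]).** *Let $\mathbb V$ be a vector space of functions on $[N]$ of dimension at most $n$, let $a$ be a fixed function, and let $\mathcal A=\{\{v>a\}:v\in\mathbb V\}$. Then $|\mathcal A|\le(N+1)^n$. For independent uniform signs $\sigma_i$,*
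$$\mathbb E\max_{A\in\mathcal A}\sum_{i\in A}\sigma_i\le\sqrt{2N\log|\mathcal A|}.$$

**Lemma 6 (Fréchet [11]).** *A continuous function on $\mathbb R^d$ whose $n$-fold differences vanish for all increments is a polynomial.*

**Lemma 7 (Pólya–Gamma identity [25]).** *There is a positive random variable $\Omega$ such that*
$$(1+e^\eta)^{-1}=\tfrac12e^{-\eta/2}\,\mathbb E\big[e^{-\Omega\eta^2/2}\big].$$
*Its posterior mean at $\eta$ is $\tanh(\eta/2)/(2\eta)\le1/4$.*
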